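# Sharp Limits to Uniform Duality in Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Summary:** Swarup's dual of the program

$$\text{Maximise } Z=\frac{c'x}{d'x}\quad\text{subject to } Ax=b,\ x\ge 0$$

has the objective $b'u/b'v$, but its constraints also contain $b$. We determine what is lost if, apart from the sign condition $b'v>0$, one dual region must serve all right-hand sides, as in linear programming. Let the feasible sets be bounded, and let the denominator vary over each of them by a factor of at most $\kappa$. With a dual region made of $N$ convex sets, the duality gap can be held to

$$\frac LN\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2$$

for all $b$ whose optimal value lies in a prescribed interval of length $L$. For each $\kappa>1$, a program with three equations and four variables shows that this is best possible for every $N$. Further, every program of the class either has such a dual with finitely many convex pieces and no gap, or has a gap of at least a constant times $1/N$. The prices of its optimal bases decide which case holds.

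**Zusammenfassung:** Für gebrochen-lineare Programme mit beschränkten zulässigen Bereichen und beschränkter Schwankung des Nenners werden duale Programme mit der Zielfunktion $b'u/b'v$ untersucht, deren Restriktionen bis auf $b'v>0$ nicht von $b$ abhängen. Für duale Bereiche aus $N$ konvexen Mengen wird die im ungünstigsten Fall unvermeidbare Dualitätslücke genau bestimmt.

## Introduction

The feasible region of the dual of a linear program does not depend on the right-hand side. Prices found for one vector of resources therefore bound the optimum for every other vector. Decomposition by cutting planes [1] rests on this property.

For the linear fractional program, Swarup [15] gave a dual with two price vectors, one for the numerator and one for the denominator:

$$\text{Minimise } \frac{b'u}{b'v}\quad\text{subject to}\quad b'v\,(A'u-c)-b'u\,(A'v-d)\ge0,\quad b'v\ge0,$$

with the case $b'u=b'v=0$ excluded. He proved weak duality, and showed that the prices of an optimal basis solve this dual without a gap. The objective is a close analogue of that of linear programming. However, $b$ enters every constraint, so the prices may cease to give a bound when $b$ is changed.

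Later work has simplified the constraints. The transformation of Charnes and Cooper [4] leads to a linear dual in which only one constraint contains $b$; see Chadha [3]. Sharma and Swarup [14] and Seshan [13] gave fractional duals with linear constraints, again containing $b$. Schaible [12] gave a unified treatment of such duality results, with converse theorems. Bitran and Magnanti [2] treat changes of $b$ by parametric analysis. Duals whose objective is the extreme of several ratios are due to Crouzeix, Ferland and Schaible [6].

This paper asks whether $b$ can be removed from the constraints while Swarup's objective and sign condition are kept. We know of no earlier lower bound for this question. Theorem 1 constructs such duals and bounds their gap. Theorem 2 limits what any convex set of prices can do, whatever its size or description. Theorem 3 deduces that the bounds of Theorem 1 are exact. Theorem 4 decides, for each program of the class, whether finitely many convex pieces can close the gap. The obstruction is the case $b'u=b'v=0$ which Swarup excluded.

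Several ideas are borrowed. The estimate in Theorem 1 is the elementary one behind the inequality of Kantorovich [9]. The configuration in Theorem 2, a function with straight but non-parallel level lines, is the classical obstacle to making a quasi-concave function concave [8]. In the theory of communication games, Corrao and Dai [5] likewise use three collinear points to detect a gain over a quasi-concave envelope. Counting convex pieces by pairwise conflicts is familiar from mixed-integer representability [10]. The certificates in the first part of Theorem 4 are those of surrogate duality [7]. The proofs themselves use only the standard theory of linear programming [11].

A prime indicates transposition, and inequalities between vectors are meant componentwise.

## Fractional Programs and their Uniform Duals

The data $A,c,d$ are fixed and $b$ varies. The primal problem is

$$\text{(P—P)}\qquad Z(b)=\max\left\{\frac{c'x}{d'x}: x\in S(b)\right\},\qquad S(b)=\{x: Ax=b,\ x\ge0\}.$$

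We assume throughout:

- (i) $A$ is an $m\times n$ matrix of rank $m$, and the sets $S(b)$ are bounded.
- (ii) $d\ge0$, $d\ne0$, and there is a number $\kappa\ge1$ such that $d'x\le\kappa\, d'\bar x$ whenever $x,\bar x$ lie in the same set $S(b)$.

Given (i), assumption (ii) holds for some $\kappa$ whenever $d>0$. If $\kappa=1$, the problem is a linear program. We put

$$\rho=\sqrt\kappa,\qquad K(r)=\frac{(r+1)^2}{4r},\qquad T(r)=1-\frac1{K(r)}=\left(\frac{r-1}{r+1}\right)^2 .$$

By Farkas' lemma, the inequality in (ii) is equivalent to the existence of a vector $e$ with $A'e\le d\le\kappa A'e$. We fix such a vector. Then

$$b'e\le d'x\le\kappa\, b'e\qquad\text{for } x\in S(b). \tag{1}$$

Let $C=\{Ax:x\ge0\}$ and $\Omega=\{b\in C: b'e>0\}$. By (1), $\Omega$ consists of those $b$ for which $S(b)$ is non-empty and the denominator is positive on it. The set $\Omega$ is convex, and $\Omega+C\subset\Omega$. It contains the interior of $C$, since an interior point is $Ax$ for some $x>0$.

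To a basis $B$ belong Swarup's prices $u_B'=c_B'B^{-1}$ and $v_B'=d_B'B^{-1}$. Put

$$I_B=\{\lambda: A'(u_B-\lambda v_B)\ge c-\lambda d\},\qquad R_B=\left\{b\in\Omega: B^{-1}b\ge0,\ \frac{b'u_B}{b'v_B}\in I_B\right\}.$$

Here $b'v_B>0$, since it is the denominator at the basic solution. The set $I_B$ is a closed interval, so $R_B$ is convex and relatively closed in $\Omega$. We have

$$c'x-\lambda d'x\le b'u_B-\lambda\, b'v_B\qquad(\lambda\in I_B,\ x\in S(b)). \tag{2}$$

Hence on $R_B$ the basis $B$ is optimal and $Z(b)=b'u_B/b'v_B$.

The sets $R_B$ cover $\Omega$. Indeed, for $\lambda=Z(b)$ the maximum of $(c-\lambda d)'x$ on $S(b)$ is zero, and $b\in R_B$ for any primal and dual feasible basis of this linear program. As there are finitely many bases, $Z$ is continuous on $\Omega$.

Now let $D$ be any set of pairs $(u,v)$ of $m$-vectors. It may depend on $A,c,d$ in any way, but not on $b$. Consider

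$$\text{(D—P)}\qquad W_D(b)=\inf\left\{\frac{b'u}{b'v}:(u,v)\in D,\ b'v>0\right\},$$

where the infimum of the empty set is $+\infty$. Swarup also admits $b'v=0$, $b'u>0$, with the value $+\infty$; this makes no difference.

We call $D$ a *uniform dual* if weak duality holds for all right-hand sides:

$$Z(b)\le W_D(b)\qquad\text{for all } b\in\Omega. \tag{3}$$

Its *gap* at $b$ is $W_D(b)-Z(b)$. We say that $D$ has *$N$ pieces* if it is a union of $N$ convex sets. Each piece is then a uniform dual, and $W_D$ is the least of their values. Since projections of convex sets are convex, any number of auxiliary variables is allowed.

**Theorem 1:**

*For real $\alpha$, let $D_\alpha$ be the set of all pairs*

$$v=\rho(\lambda-\alpha)e-y,\qquad u=\alpha v+se,$$

*where the vector $y$ and the numbers $\lambda,s$ satisfy*

$$A'y+\lambda d\ge c,\qquad \lambda\ge\alpha,\qquad s\ge\tfrac14(1+\rho)^2(\lambda-\alpha)^2. \tag{4}$$

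*Then $D_\alpha$ is a convex uniform dual, and for all $b\in\Omega$*

$$W_{D_\alpha}(b)\le\alpha+K(\rho)\max\{Z(b)-\alpha,\,0\}. \tag{5}$$

*In particular:*

*(a) For every interval of length $L$ and every $N$, there is a uniform dual with $N$ pieces whose gap is at most $T(\rho)L/N$ whenever $Z(b)$ lies in that interval.*

*(b) The convex uniform dual $D_0$ satisfies $W_{D_0}(b)\le K(\rho)Z(b)$ whenever $Z(b)\ge0$.*

**Proof:**

The set $D_\alpha$ is an affine image of the convex set (4). Both $Z$ and $W_D$ are unchanged when $b$ is multiplied by a positive number, so we may take $b'e=1$.

Take a pair in $D_\alpha$ with $V=b'v>0$, and take $x\in S(b)$. Put $\delta=\lambda-\alpha$ and $q=d'x$. By (1),

$$(\sqrt q-1)(\rho-\sqrt q)\ge0,\qquad\text{i.e.}\qquad q+\rho\le(1+\rho)\sqrt q .$$

Since $b'y=\rho\delta-V$, we get from (4)

$$c'x\le\lambda q+b'y=\alpha q+\delta(q+\rho)-V\le\alpha q+2\sqrt{sq}-V\le\alpha q+\frac{sq}{V}.$$

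Thus $c'x/d'x\le\alpha+s/V=b'u/b'v$, which is (3).

Next take any $\lambda>\max\{Z(b),\alpha\}$. The maximum of $(c-\lambda d)'x$ on $S(b)$ is negative. By linear programming duality there is $y$ with $A'y+\lambda d\ge c$ and $b'y\le0$. Choose the least $s$ allowed by (4). Then $b'v\ge\rho(\lambda-\alpha)>0$, and

$$\frac{b'u}{b'v}\le\alpha+K(\rho)(\lambda-\alpha).$$

Letting $\lambda$ decrease to $\max\{Z(b),\alpha\}$ gives (5), and with it (b).

For (a), divide the interval into $N$ equal parts and put $\varepsilon=T(\rho)L/N$. To the part $[a,a+L/N]$ assign the piece $D_\alpha$ with $\alpha=a+\varepsilon$. If $a\le Z(b)\le\alpha$, the gap is at most $\varepsilon$ by (5). If $\alpha\le Z(b)\le a+L/N$, it is at most

$$(K(\rho)-1)\left(\frac LN-\varepsilon\right)=\frac{K(\rho)-1}{K(\rho)}\cdot\frac LN=\varepsilon .\qquad\blacksquare$$

The next theorem shows that, in a certain configuration, every convex uniform dual obeys the reverse of (5).

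**Theorem 2:**

*Let $b^0,f,g$ be $m$-vectors, let $r>1$ and $L>0$, and let $l$ be real. Write*

$$h(\lambda)=f+\lambda g,\qquad b(q,\lambda)=b^0+q\,h(\lambda).$$

*Suppose that*

$$b(q,\lambda)\in\Omega\ \text{ and }\ Z(b(q,\lambda))=\lambda\qquad(1\le q\le r^2,\ \ l\le\lambda\le l+rL), \tag{6}$$

$$-h(\lambda)\in C\qquad(l\le\lambda\le l+L). \tag{7}$$

*Let $D$ be a convex uniform dual, put $w(\lambda)=W_D(b(r,\lambda))$, and let $l\le\lambda_1<\lambda_2\le l+L$. If*

$$\lambda_1<\mu<\lambda_2,\qquad 2(\mu-\lambda_1)\le(r-1)(\lambda_2-\mu), \tag{8}$$

*then*

$$w(\lambda_1)<\mu\quad\text{implies}\quad w(\lambda_2)\ge\mu+K(r)(\lambda_2-\mu). \tag{9}$$

*In particular,*

$$\max\{w(\lambda_1)-\lambda_1,\ w(\lambda_2)-\lambda_2\}\ge T(r)(\lambda_2-\lambda_1). \tag{10}$$

**Proof:**

We begin with an observation on a single pair $(u,v)\in D$. Let $p(q)$ be an affine map of an interval into $\Omega$, let $z$ be real, and put

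$$V(q)=p(q)'v,\qquad F(q)=p(q)'(u-zv).$$

(∗) *If $V(q_1)>0>F(q_1)$ and $Z(p(q_2))\ge z$, where $q_2\neq q_1$, then $F(q_2)\ge0$. Moreover, $V>0>F$ at all points of the interval on the side of $q_1$ opposite to $q_2$.*

To see this, note first that $F\ge0$ at any zero of $V$ in the interval. Otherwise the dual objective $z+F/V$ would tend to $-\infty$ as we approach that zero from $q_1$, contrary to (3) and the continuity of $Z$.

If $V(q_2)>0$, then $F(q_2)\ge0$ by (3). If $V(q_2)\le0$, then $V$ has a zero between $q_1$ and $q_2$, possibly $q_2$ itself. There $F\ge0$, and as $F$ is affine, again $F(q_2)\ge0$. Hence $F$ stays negative on the opposite side of $q_1$, and so $V$ cannot vanish there. This proves (∗).

Now put

$$\Delta=\tfrac12(\lambda_2-\mu),\qquad \sigma=\mu+\Delta,\qquad h=h(\sigma),$$

and consider the two parallel lines

$$p_i(q)=b(r,\lambda_i)+(q-r)h\qquad(i=1,2).$$

For $q>0$ we have

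$$p_i(q)=b\!\left(q,\ \sigma+\frac{r(\lambda_i-\sigma)}{q}\right). \tag{11}$$

Suppose that (9) is false. Then $D$ contains pairs $(u_1,v_1)$ and $(u_2,v_2)$ with $p_i(r)'v_i>0$ and

$$\frac{p_1(r)'u_1}{p_1(r)'v_1}<\mu,\qquad \frac{p_2(r)'u_2}{p_2(r)'v_2}<\mu+2K(r)\Delta. \tag{12}$$

*The first pair.* The point $p_1(q)$ lies in $\Omega$ for $r\le q\le r^2$ by (6) and (11), and for all $q\le r$ by (7). By (8) we have $\sigma-\lambda_1\le r\Delta$, so that

$$Z(p_1(r^2))=\sigma-\frac{\sigma-\lambda_1}{r}\ge\mu .$$

Using (∗) with $z=\mu$, $q_1=r$, $q_2=r^2$, we get

$$p_1(q)'v_1>0,\qquad p_1(q)'(u_1-\mu v_1)<0\qquad\text{for all } q\le r. \tag{13}$$

*The second pair.* By (6) and (11), $p_2(q)\in\Omega$ for $1\le q\le r^2$. The values of $Z$ at $q=1$ and at $q=r^2$ are

$$z_1=\sigma+r\Delta,\qquad z_2=\sigma+\frac\Delta r .$$

They satisfy

$$\tfrac12(z_1+z_2)=\mu+2K(r)\Delta,\qquad rz_2-z_1=(r-1)\mu. \tag{14}$$

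For $j=1,2$ let $F_j(q)=p_2(q)'(u_2-z_jv_2)$. This is an affine function with slope $m_j=h'(u_2-z_jv_2)$. From (12) and (14),

$$F_1(r)+F_2(r)<0. \tag{15}$$

As $F_1(r)<F_2(r)$, we have $F_1(r)<0$. Apply (∗) with $z=z_1$, $q_1=r$, $q_2=1$. It gives $F_1(1)\ge0$, whence $m_1<0$. It also gives $p_2(r^2)'v_2>0$, whence $F_2(r^2)\ge0$ by (3). Therefore

$$F_1(r)\ge(r-1)m_1,\qquad F_2(r)\ge-r(r-1)m_2 .$$

With (15) this yields $rm_2>m_1$. Since $m_1<0$, also $m_2>m_1$. But by (14),

$$m_2-m_1=(z_1-z_2)\,h'v_2,\qquad rm_2-m_1=(r-1)\,h'(u_2-\mu v_2).$$

Hence

$$h'v_2>0,\qquad h'(u_2-\mu v_2)>0. \tag{16}$$

*The two pairs together.* Take $b=p_1(q)$ with $q$ negative and of large modulus. Then $b\in\Omega$, and by (13) and (16)

$$b'v_1>0>b'v_2,\qquad b'(u_1-\mu v_1)<0,\qquad b'(u_2-\mu v_2)<0 .$$

The segment joining the two pairs lies in $D$. On it, $b'(u-\mu v)$ stays below a negative constant, while $b'v$ takes arbitrarily small positive values. Thus $W_D(b)=-\infty$, contrary to (3). This proves (9).

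Finally take $\mu=\lambda_1+T(r)(\lambda_2-\lambda_1)$. Then $K(r)(\lambda_2-\mu)=\lambda_2-\lambda_1$, and the last inequality of (8) reduces to $2(r-1)\le4r$. So (9) applies, and it states (10). $\blacksquare$

**Theorem 3:**

*For $\kappa>1$ consider the program*

$$\text{(E)}\qquad\begin{aligned}\text{Maximise}\quad& Z=\frac{x_3-x_4}{x_1+\kappa x_2}\\ \text{subject to}\quad& x_1+x_2=b_1\\ & x_1+\kappa x_2-x_4=b_2\\ & x_3-x_4=b_3\\ & x_1,x_2,x_3,x_4\ge0 .\end{aligned}$$

*It satisfies (i) and (ii) with this $\kappa$. For $b_\lambda=(1,\rho,\rho\lambda)'$ and $0\le\lambda\le1$ we have $Z(b_\lambda)=\lambda$. Let $D$ be any uniform dual of (E) with $N$ pieces. Then:*

*(a) The gap at $b_\lambda$ is at least $T(\rho)/N$ for one of the values $\lambda=0,\frac1N,\frac2N,\dots,1$.*

*(b) Whatever the finite number $N$ may be,*

$$\sup_{0<\lambda\le1}\frac{W_D(b_\lambda)}{Z(b_\lambda)}\ge K(\rho).$$

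*Thus both (a) and (b) of Theorem 1 are best possible.*

**Proof:**

Assumption (i) is clear, and (1) holds with $e=(1,0,0)'$, which gives (ii). On $S(b)$ the objective equals $b_3/(b_2+x_4)$.

Take $b^0=(1,0,0)'$ and $h(\lambda)=(0,1,\lambda)'$, so that $b(q,\lambda)=(1,q,q\lambda)'$. For $1\le q\le\kappa$ and $\lambda\ge0$ there is a feasible solution with $x_4=0$. Hence $Z(b(q,\lambda))=\lambda$. For $0\le\lambda\le1$ we have

$$-h(\lambda)=A\,(0,0,1-\lambda,1)'\in C .$$

So (6) and (7) hold with $r=\rho$, $l=0$, $L=1$.

Suppose (a) false. For each of the $N+1$ values of $\lambda$, some piece has a gap less than $T(\rho)/N$ at $b_\lambda$. Two of the values share a piece, and they differ by at least $1/N$. This contradicts (10).

Suppose (b) false. Then there is $\theta$ with $1<\theta<K(\rho)$ such that $W_D(b_\lambda)<\theta\lambda$ for $0<\lambda\le1$. Choose $t>0$ so small that

$$2\theta t\le(\rho-1)(1-\theta t),\qquad K(\rho)(1-\theta t)\ge\theta .$$

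Among the values $1,t,\dots,t^N$ there are two, with $\lambda_1\le t\lambda_2$, for which one piece gives $w(\lambda_i)<\theta\lambda_i$ $(i=1,2)$. Put $\mu=\theta\lambda_1$. Then

$$0<\mu-\lambda_1\le\theta t\lambda_2,\qquad \lambda_2-\mu\ge(1-\theta t)\lambda_2>0,$$

so (8) holds. By (9), $w(\lambda_2)\ge K(\rho)(1-\theta t)\lambda_2\ge\theta\lambda_2$, a contradiction.

Replacing $c$ by $ld+Lc$ carries (a) over to any interval $[l,l+L]$. $\blacksquare$

We now turn from the worst program to an arbitrary one. Call a basis $B$ *essential* if $R_B$ has an interior point. Call an essential basis *critical* if $u_B$ and $v_B$ are linearly independent and

$$b'u_B=b'v_B=0\qquad\text{for some interior point } b \text{ of } C. \tag{17}$$

**Theorem 4:**

*(a) If no basis is critical, there is a uniform dual with finitely many pieces such that $W_D=Z$ on $\Omega$. Two pieces for each essential basis are enough. Attainment of the infimum is not asserted.*

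*(b) If some basis is critical, there are a segment $\Sigma\subset\Omega$ and a constant $\gamma>0$ such that, for every $N$, every uniform dual with $N$ pieces has a gap of at least $\gamma/N$ somewhere on $\Sigma$. Further, no uniform dual which is a countable union of convex sets attains the value $Z(b)$ for every $b\in\Sigma$.*

By Theorem 1, the least possible maximum gap on $\Sigma$ in case (b) is therefore of the exact order $1/N$.

**Proof:**

*Case (a).* The sets $R_B$ of the inessential bases are convex and have no interior, so they lie in finitely many hyperplanes. The union of the remaining sets is thus dense in $\Omega$. Being relatively closed, it is all of $\Omega$. It suffices to give, for each essential $B$, at most two convex uniform duals whose union has no gap on $R_B$.

The set $J=Z(R_B)$ is an interval contained in $I_B$. If $J$ has a greatest element $\alpha$, we take the piece $D_\alpha$. By (5), it has no gap where $Z(b)=\alpha$. If $u_B$ and $v_B$ are linearly dependent, $J$ is a single point and nothing more is needed.

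Otherwise we also take the convex hull $E$ of the pairs

$$(u,v)=\bigl(\lambda(\lambda v_B-u_B),\ \lambda v_B-u_B\bigr),\qquad\lambda\in J. \tag{18}$$

Let $b\in R_B$, and let $\lambda\in J$ exceed $Z(b)$. The pair (18) then has $b'v>0$ and $b'u/b'v=\lambda$. So $W_E(b)\le Z(b)$ for all $b\in R_B$ with $Z(b)<\sup J$.

It remains to show that $E$ satisfies (3). By continuity it is enough to check each pair of $E$ at the interior points $b$ of $C$ with $b'v>0$. Put $P=b'u_B$ and $Q=b'v_B$. By (2),

$$\lambda\in J\ \text{ and }\ \lambda Q-P>0\quad\text{imply}\quad Z(b)<\lambda. \tag{19}$$

Let the pair be formed from $\lambda_i\in J$ with weights $t_i\ge0$, $\sum t_i=1$, and put $\bar\lambda=\sum t_i\lambda_i\in J$. Then

$$b'v=\bar\lambda Q-P>0,\qquad b'u=\sum t_i\lambda_i(\lambda_iQ-P)=\bar\lambda\,b'v+Q\sum t_i(\lambda_i-\bar\lambda)^2 .$$

If $Q\ge0$, this gives $b'u/b'v\ge\bar\lambda>Z(b)$.

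If $Q<0$, we claim that $\lambda Q-P$ has no zero in $J$. Suppose $\lambda$ were one. Choose $\bar b\in R_B$ with $Z(\bar b)=\lambda$, scaled so that $\bar b'v_B=-Q$. Then $\bar b'u_B=-\lambda Q=-P$. So $b+\bar b$ is an interior point of $C$ satisfying (17), and $B$ is critical, contrary to the hypothesis.

Hence $\lambda Q-P$ is positive throughout $J$. The ratio $b'u/b'v$ is then a weighted mean of the $\lambda_i$, and each of these exceeds $Z(b)$ by (19).

*Case (b).* Let $B$ be critical, and let $b^0$ be a point as in (17). Choose an interior point $b^*$ of $R_B$, scaled so that $v_B'b^*=1$, and put $l=u_B'b^*$. By linear independence there is $g$ with $u_B'g=1$ and $v_B'g=0$. Take $L>0$ so small that $b^*+tg$ is interior to $R_B$ for $0\le t\le2L$.

Since $b^0$ is interior to the cone $C$, we may replace it by a multiple so large that $b^0-b^*-tg\in C$ for $0\le t\le L$. Put

$$h(\lambda)=b^*+(\lambda-l)g-b^0 .$$

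Then (7) holds. For $l\le\lambda\le l+2L$, the points $b(1,\lambda)=b^*+(\lambda-l)g$ form a compact subset of the interior of $R_B$. So there is $r$ with $1<r\le2$ such that $b(q,\lambda)\in R_B$ for these $\lambda$ and $1\le q\le r^2$. At such points

$$Z(b(q,\lambda))=\frac{u_B'\,b(q,\lambda)}{v_B'\,b(q,\lambda)}=\frac{q\lambda}{q}=\lambda,$$

which gives (6).

Let $\Sigma=\{b(r,\lambda): l\le\lambda\le l+L\}$. Applying (10) to $N+1$ equally spaced points, as in Theorem 3, we obtain the first assertion with $\gamma=T(r)L$. By (10) again, a convex uniform dual has zero gap at no more than one point of $\Sigma$. Since $\Sigma$ is uncountable, the second assertion follows. $\blacksquare$

## Numerical Examples

**1.** Take (E) with $\kappa=9$. The basis formed by the first three columns has the prices $u=(0,0,1)'$ and $v=(0,1,0)'$. They solve Swarup's dual for every $b_\lambda=(1,3,3\lambda)'$, $0\le\lambda\le1$. At $b=(1,1,-1)'$, however, they give $b'u/b'v=-1$, while the feasible solution $x=(0,1,7,8)'$ has the value $-1/9$. So they belong to no uniform dual.

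Here $T(3)=1/4$ and $K(3)=4/3$. The best uniform dual with $N$ pieces has a maximum gap of exactly $1/(4N)$ on the points $b_\lambda$. The best guaranteed ratio of dual to primal value on these points is exactly $4/3$, for every finite $N$.

**2.** A critical basis occurs already in a transportation problem with two sources and two destinations:

$$\begin{aligned}\text{Maximise}\quad& Z=\frac{2x_{11}+x_{12}}{4x_{11}+x_{12}+x_{21}+x_{22}}\\ \text{subject to}\quad& x_{11}+x_{12}=b_1,\quad x_{21}+x_{22}=b_2,\quad x_{11}+x_{21}=b_3,\quad x_{ij}\ge0 .\end{aligned}$$

For the basis $x_{11},x_{12},x_{21}$ we find

$$u_B=(1,-1,1)',\qquad v_B=(1,-2,3)',\qquad I_B=[\tfrac13,\infty).$$

At $b=(2,1,2)'$ all three basic variables equal $1$ and the ratio is $\frac12>\frac13$, so the basis is essential. Both $b'u_B$ and $b'v_B$ vanish at $b=(1,2,1)'$. This point is interior to $C$, since it comes from the positive solution $x=(\frac12,\frac12,\frac12,\frac32)'$. Thus Theorem 4(b) applies.

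## Remarks

**1.** A single pair $(u,v)$ is a convex set. So a cutting plane method that bounds $Z$ by linear fractional cuts valid for all $b\in\Omega$ needs at least $T(\rho)/\varepsilon$ cuts to reach the accuracy $\varepsilon$ at all the points $b_\lambda$ of (E). For a linear program, finitely many cuts are exact. Similarly, a uniform dual of (E) described by convex constraints and $k$ zero-one variables has a gap of at least $2^{-k}T(\rho)$ at some $b_\lambda$.

**2.** Three equations and four variables are the least for which a basis can be critical. If $m\le2$, independent prices vanish together only at $b=0$, which is not in $\Omega$. If $n=m$, then $b'v_B>0$ throughout $\Omega$.

**3.** The constant $T(\rho)$ is also approached by programs with $c>0$ and $d>0$. For $\eta>0$ take

$$A=\begin{pmatrix}1&1&1&1&\eta&\eta\\ 1&1&\kappa&\kappa&-1&-1\\ 0&\rho&0&\kappa\rho&0&-1\end{pmatrix},\qquad d'=(1,1,\kappa,\kappa,\eta,\eta),$$

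and let $c'$ be the last row of $A$. Then (1) holds with $e=(1,0,0)'$. Also $c'x=b_3$ and $d'x\ge b_2$, with equality when $x_5=x_6=0$. Hence (6) and (7) hold with $l=0$, $L=1$ and

$$b^0=(1,0,0)',\qquad h(\lambda)=\frac{(-\eta,1,\lambda)'}{1+\eta},\qquad r^2=\frac{\kappa(1+\eta)}{1+\eta\kappa}.$$

The gap with $N$ pieces is therefore at least $T(r)/N$, and $r\to\rho$ as $\eta\to0$. Adding a large multiple of $d$ to $c$ makes $c$ positive and only shifts all values.

**4.** The lower bounds need each of the restrictions we have made. With infinitely many pieces, the union of the $D_\alpha$ over rational $\alpha$ has no gap, by (5). With one linear constraint containing $b$, there is the exact dual [3, 4]

$$\text{Minimise }\lambda\quad\text{subject to}\quad A'y+\lambda d\ge c,\quad b'y=0 .$$

With two ratios in the objective, this dual can be rewritten, in the spirit of [6], as

$$Z(b)=\min_{A'y+\lambda d\ge c}\ \max\left\{\frac{b'(\lambda e+y)}{b'e},\ \frac{b'(\kappa\lambda e+y)}{\kappa\, b'e}\right\}.$$

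Indeed $c'x/d'x\le\lambda+b'y/d'x$, which by (1) is at most the larger of the two ratios. Equality with $Z(b)$ holds at an optimal solution of the linear dual.

## Conclusion

Under (i) and (ii), the dependence of Swarup's constraints on $b$ can be removed without a gap, using finitely many convex pieces, exactly when no basis is critical. In the worst case, its removal with $N$ pieces costs exactly $T(\sqrt\kappa)L/N$ over a range of values of length $L$, or exactly the factor $K(\sqrt\kappa)$ over all positive values.

We have not determined the best constant $\gamma$ for an individual program in Theorem 4(b). For duals with unbounded integer variables, Theorem 4(b) shows that the primal value cannot always be attained, but it gives no bound on the gap.
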